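\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title[Gradient projection with few Hessians]{Gradient projection with few Hessians: optimal complexity on proximally smooth manifolds under an error bound condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the cost of approximating a stationary point of a smooth function on a compact proximally smooth manifold of dimension $d$. For nondegenerate problems, Balashov and Tremba reached accuracy $\varepsilon$ with one Hessian and $O(\Lambda)$ gradients, where $\Lambda=\ln(1/\varepsilon)$. We show that one Hessian and $O(\sqrt{\Lambda})$ gradients are enough. Their tangent error bound suffices for this without nondegeneracy, its constant need not be known, and all iterates are feasible. With at most $h$ Hessians our algorithm makes a number of oracle calls of order
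$\min_{j\ge0}\{(j+1)\Lambda^{1/(j+1)}+d\,(j-h)_+\}$.
We prove a matching lower bound for all randomized methods, uniformly in $d$, $h$ and $\varepsilon$. It holds already for nondegenerate problems on the sphere.
\end{abstract}

\maketitle

\section{Introduction}

Gradient projection steps on a manifold are cheap and work from any starting point. Newton steps are much faster near a solution, but they require second derivatives. A method that combines the two has to decide when to pay for a Hessian. We determine, up to a constant factor, how much a given number of Hessians can save.

The problem is
\begin{equation}\label{eq:main}
\min_{x\in S}f(x),\qquad S=\{x\in\R^n: g(x)=0\},\quad g:\R^n\to\R^m,
\end{equation}
where $S$ is a compact proximally smooth manifold of dimension $d=n-m\ge1$. We look for a point close to the set $\Omega$ of stationary points.

Balashov and Tremba \cite[Theorem 3]{BT} run the gradient projection algorithm (GPA) until the tangent gradient falls below a constant $C$. They then evaluate one Hessian and continue with the modified Newton method (NM). Accuracy $\varepsilon$ is reached after
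\begin{equation}\label{eq:old}
O(C^{-2})+\log_2(1/\varepsilon)+O(1)
\end{equation}
steps. This theorem leaves three questions.
\begin{itemize}
\item[(i)] Besides the tangent error bound condition (tEB), it assumes that every stationary point is nondegenerate. This makes $\Omega$ finite. Is tEB alone sufficient?
\item[(ii)] The threshold $C$ involves constants attached to the unknown set $\Omega$. Can one switch without knowing them?
\item[(iii)] Is $\log(1/\varepsilon)$ the best that one Hessian can give? What can $h$ Hessians give?
\end{itemize}

We answer (i) and (ii) affirmatively. The answer to (iii) is expressed by the function
\begin{equation}\label{eq:Phi}
\Phi(d,h,\Lambda)=\min_{j=0,1,2,\dots}\Big\{(j+1)\Lambda^{1/(j+1)}+d\,(j-h)_+\Big\},\qquad \Lambda\ge1,
\end{equation}
where $t_+=\max\{t,0\}$. By Theorem~\ref{thm:upper}, $O(\Phi(d,h,\ln\frac1\varepsilon))$ oracle calls are sufficient. By Theorem~\ref{thm:lower}, this many are necessary. In particular, with the single Hessian used in \cite{BT}, the logarithm in \eqref{eq:old} can be replaced by its square root, and in large dimension by nothing smaller.

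The two extreme budgets are well studied. Without Hessians, the complexity of strongly convex minimization in large dimension is of order $\ln(1/\varepsilon)$ \cite{NY}. With a Hessian at every step, bounds of order $\ln\ln(1/\varepsilon)$ hold for strict saddle functions on manifolds \cite{GR}, and quadratic convergence holds near non-isolated minimizers under an error bound \cite{YZS,RB}. Lower bounds with a $\ln\ln(1/\varepsilon)$ term for deterministic methods are proved in \cite{ASS,KS}. The recent lower bounds for methods with few Hessians \cite{Wu,ZCLZ} address the regime where the complexity is a power of $1/\varepsilon$.

Reusing one Jacobian for several steps is an idea of Shamanskii \cite{Sham}. See \cite{Brent,DG} for finite difference versions and \cite{DCJ} for explicit local rates for strongly convex functions. Fan \cite{Fan}, building on \cite{YF}, proved that $k$ Levenberg--Marquardt steps with one Jacobian have order $k+1$ under an error bound. Our Newton phase uses this known mechanism. For the upper bound we add estimates on a manifold that are uniform in $k$, a gradient phase that converges linearly also near saddle points, and a choice of switching levels. The main new result is the lower bound. We know of no earlier one for the range between $\ln(1/\varepsilon)$ and $\ln\ln(1/\varepsilon)$ under a Hessian budget.

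Section~\ref{sec:basics} fixes the assumptions and describes the steps from which the algorithm is built. Section~\ref{sec:main} contains the algorithm and the two theorems. The proofs are in the Appendix.

\section{Basic notation and methods}\label{sec:basics}

We write $(x,y)$ and $\|x\|$ for the Euclidean inner product and norm. Matrices and higher derivatives carry the operator norm. The distance from $x$ to a set $X$ is $\rho(x,X)$, and $P_S$ is the metric projection onto $S$.

The standing assumptions are those of \cite{BT}. The functions $f$, $g_i$ have Lipschitz second derivatives. The function $f$ and its gradient $f'$ are Lipschitz with positive constants $L_0$ and $L_1$. The set $S$ is compact and $\operatorname{rank}g'=m$ on $S$. Finally, $S$ is \emph{proximally smooth} with constant $R$: every point at distance less than $R$ from $S$ has a unique projection. Put
\[
L=L_1+\frac{L_0}{R},\qquad \gamma=\frac1{2L}.
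\]
Note that $\gamma L_0\le R/2$.

\subsection{Stationary points and the error bound}

The matrix $P_x=I-g'^T(g'g'^T)^{-1}g'$ is defined for $x$ near $S$. For $x\in S$ it is the orthogonal projector onto the tangent subspace $T_x$. Let
\[
G(x)=P_xf'(x),\qquad J(x)=G'(x)P_x,\qquad H(x)=P_xJ(x).
\]
Then $\Omega=\{x\in S:G(x)=0\}$. The constraints are regarded as known, so $G(x)$ costs one gradient of $f$, and $J(x)$ costs one Hessian in addition.

\begin{lemma}\label{lem:smooth}
For $x\in S$ the matrix $H(x)$ is symmetric, $\|H(x)\|\le L$, and $\|J(x)-H(x)\|\le\|G(x)\|/R$. There is $M\ge L/R$ such that, for all $x,y\in S$ and all $v\in T_x$ with $\|v\|\le R/2$,
\begin{align}
\|J(y)-J(x)\|&\le M\|y-x\|,\label{eq:M1}\\
\|G(y)-G(x)-J(x)(y-x)\|&\le M\|y-x\|^2,\label{eq:M2}\\
\|G(P_S(x+v))-G(x)-J(x)v\|&\le M\|v\|^2.\label{eq:M3}
\end{align}
Also $\|P_S(x+v)-x\|\le2\|v\|$. On the unit sphere $M$ can be chosen to depend only on the Lipschitz constants of $f$, $f'$, $f''$.
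\end{lemma}

See section~\ref{pf:smooth} for the proof.

\begin{definition}[{\cite[Definition 3]{BT}}]
Problem \eqref{eq:main} satisfies the tEB condition with constant $\mu>0$ if
\begin{equation}\label{eq:tEB}
\mu\,\rho(x,\Omega)\le\|G(x)\|
\end{equation}
for all $x\in S$.
\end{definition}

We only need \eqref{eq:tEB} where $G$ is small. Call a pair $(\mu,C)$ \emph{admissible} if
\[
0<\mu\le L,\qquad 0<C\le\min\Big\{L_0,\frac{\mu^2}{100M}\Big\},
\]
and \eqref{eq:tEB} holds for all $x\in S$ with $\|G(x)\|\le C$. Every problem with the tEB condition has an admissible pair. For such a pair we put
\[
K=16L^2/\mu^2 .
\]

In \cite{BT} a problem is called \emph{nondegenerate} with constant $\sigma_0$ if, at every stationary point, the Hessian in $(x,\lambda)$ of the Lagrange function $f(x)+(\lambda,g(x))$ has an inverse of norm at most $\sigma_0$. This implies tEB \cite[Theorem 2]{BT}. The converse fails.

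\begin{example}\rm
Let $f(X)=\operatorname{trace}(X^TAX)$ on the Stiefel manifold $X^TX=I_k$, with $k\ge2$. The tEB condition holds, see \cite{LWS} and \cite[Example 3]{BT}. The function is invariant under $X\mapsto XO$ for orthogonal $O$, so no stationary point is isolated. Thus \cite[Theorem 3]{BT} applies for no matrix $A$, while Theorem~\ref{thm:upper} below applies for all of them.
\end{example}

\subsection{The gradient projection algorithm}

Let $x_0\in S$, $\Delta f=f(x_0)-\min_Sf$, and
\begin{equation}\label{eq:GPA}
x_{k+1}=P_S(x_k-\gamma f'(x_k)).
\end{equation}
Substituting our step-size into \cite[Corollary 1]{BT} (see also \cite{BPT}) gives the following estimate.

\begin{proposition}\label{prop:GPA}
For every $C>0$ there is $k\le N_1(C):=\lceil18L\Delta f/C^2\rceil$ such that $\|G(x_k)\|\le C$.
\end{proposition}

Near a saddle point the GPA may increase $\|G\|$ again. To prevent this we use a descent step followed by an ascent step:
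\[
D(x)=P_S(x'+\gamma G(x')),\qquad\text{where } x'=P_S(x-\gamma G(x)).
\]
This is a finite difference form of the classical gradient step for $\|G\|^2$.

\begin{lemma}\label{lem:D}
Let $(\mu,C)$ be admissible, $x\in S$ and $\|G(x)\|\le C$. Then
\[
\|G(D(x))\|\le\Big(1-\frac1K\Big)\|G(x)\|,\qquad \|D(x)-x\|\le\frac3L\|G(x)\|.
\]
\end{lemma}

See section~\ref{pf:D} for the proof.

\subsection{The Newton method with a frozen matrix}

Let $z\in S$, $0<\delta\le L_0$ and $\tau>0$. Let $A$ be either $J(z)$ or the difference matrix
\begin{equation}\label{eq:diff}
A=\sum_{i=1}^d\frac{G(P_S(z+te_i))-G(z)}{t}\,e_i^T,\qquad t=\frac{\gamma\delta}{\sqrt d},
\end{equation}
where $e_1,\dots,e_d$ is an orthonormal basis of $T_z$. Put $B=(A^TA+\tau^2I)^{-1}A^T$. The \emph{frozen step} from $u\in S$ is
\begin{equation}\label{eq:NM}
u^+=\begin{cases}P_S\big(u-P_uBG(u)\big),&\|BG(u)\|\le R/2,\\ u,&\text{otherwise.}\end{cases}
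\end{equation}

\begin{lemma}\label{lem:NM}
Let $(\mu,C)$ be admissible, $\|G(z)\|\le\delta\le C$ and $16M\delta/\mu\le\tau\le\mu/4$. For either choice of $A$, the sequence $u_0=z$, $u_{k+1}=u_k^+$ satisfies
\[
\|G(u_{k+1})\|\le\frac{2\tau}{\mu}\|G(u_k)\|,\qquad \|u_{k+1}-u_k\|\le\frac3\mu\|G(u_k)\|,\qquad k\ge0.
\]
\end{lemma}

See section~\ref{pf:NM} for the proof.

\section{Main results}\label{sec:main}

\subsection{Combined algorithm with a Hessian budget}

The contraction factor in Lemma~\ref{lem:NM} improves as $\delta$ decreases, so it pays to switch late. Switching at $\delta=e^{-q}$ costs about $q$ gradient steps before the switch and about $q^{-1}\ln(1/\varepsilon)$ frozen steps after it. Balancing the two gives the square root. The algorithm does the same with $j$ matrices.

\begin{framed}
\noindent\textbf{Combined algorithm with at most $h$ Hessians}

\smallskip\noindent\textbf{Parameters.} A point $x_0\in S$, an integer $j\ge0$, levels $L_0\ge\delta_1\ge\dots\ge\delta_{j+1}=\varepsilon$, and numbers $\tau_1,\dots,\tau_j>0$. Put $y_0=x_0$ and $k=0$.

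\smallskip\noindent\textbf{Base step.} Compute $x_{k+1}$ by \eqref{eq:GPA}. Let $y_{k+1}$ be whichever of $x_{k+1}$ and $D(y_k)$ has the smaller $\|G\|$. Increase $k$ by one.

\smallskip\noindent\textbf{Step 1 (gradient phase).} Make base steps while $\|G(y_k)\|>\delta_1$. Then put $z_1=y_k$ and $i=1$.

\smallskip\noindent\textbf{Step 2 (new matrix).} If $i=j+1$, return $z_i$. Otherwise form $B$ for $z=z_i$, $\delta=\delta_i$, $\tau=\tau_i$, using $A=J(z_i)$ if $i\le h$ and \eqref{eq:diff} if $i>h$. Put $u=z_i$.

\smallskip\noindent\textbf{Step 3 (Newton phase).} While both $\|G(u)\|$ and $\|G(y_k)\|$ exceed $\delta_{i+1}$, make one base step and replace $u$ by $u^+$. Then let $z_{i+1}$ be whichever of $u$ and $y_k$ has the smaller $\|G\|$. Increase $i$ by one and go to Step 2.
\end{framed}

A \emph{round} is one base step together with the accompanying frozen step, if there is one. It uses at most four new gradients and four projections. Outside the rounds the Algorithm uses $1+d(j-h)_+$ gradients, $\min\{h,j\}$ Hessians and $j$ matrix inversions. All its points lie on $S$. The base steps continue in Step 3 so that a premature switch cannot stall the method.

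\subsection{Convergence of the Algorithm}

\begin{theorem}\label{thm:upper}
Let $(\mu,C)$ be an admissible pair for problem \eqref{eq:main}, and let $x_0\in S$, $j\ge0$, $h\ge0$. In each of the following cases the Algorithm returns a point $x\in S$ with $\|G(x)\|\le\varepsilon$.

\textup{(a) Known $\mu$ and $C$.} For $\varepsilon\le C$ put
\begin{gather*}
\Lambda=\ln\frac{eC}{\varepsilon},\qquad q=(K\Lambda)^{\frac1{j+1}},\qquad \ell_i=\max\Big\{1,\frac{q^i}K\Big\},\\
\delta_i=Ce^{1-\ell_i},\qquad\tau_i=\frac{\mu\delta_i}{6C}.
\end{gather*}
The number of rounds is at most
\[
N_1(C)+(j+1)(K\Lambda)^{\frac1{j+1}} .
\]

\textup{(b) Unknown $\mu$, $C$ and $M$.} For $\varepsilon\le L_0/e$ put
\[
\Lambda=\ln\frac{L_0}{\varepsilon},\qquad q=\Lambda^{\frac1{j+1}},\qquad \delta_i=L_0e^{-q^i},\qquad\tau_i=Le^{-q^i/2}.
\]
With $\beta=\max\{2\ln(L_0/C),\,4\ln(2L/\mu)\}$, the number of rounds is at most
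\[
N_1(C)+K\beta^2+1+(K+4j)\Lambda^{\frac1{j+1}} .
\]
If $j$ attains the minimum in \eqref{eq:Phi}, the total number of gradient and Hessian evaluations is at most
\begin{equation}\label{eq:total}
4N_1(C)+4K\beta^2+5+4K\,\Phi(d,h,\Lambda).
\end{equation}

In both cases, if $\varepsilon\le C$, then $\rho(x,\Omega)\le\varepsilon/\mu$, and the sequence $x,D(x),D(D(x)),\dots$ converges to a stationary point within distance $3K\varepsilon/L$ of $x$.
\end{theorem}

See section~\ref{pf:upper} for the proof.

For $j=h=1$ the Algorithm uses one Hessian and one inversion, as in \cite{BT}. Part (a) then replaces \eqref{eq:old} by
\[
N_1(C)+\frac{8L}{\mu}\sqrt{\ln\frac{eC}{\varepsilon}} .
\]
Part (b) gives the same order in $\varepsilon$ from $L_0$, $L_1$ and $R$ alone, and the GPA needs these constants anyway. Unlike the method of \cite{BT}, ours must be given $\varepsilon$ in advance.

\subsection{Optimality of the Algorithm}

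For the lower bound we allow a stronger oracle. A \emph{cheap call} at a point $x\in\R^n$ with a vector $v\in\R^n$ returns $f(x)$, $f'(x)$ and $f''(x)v$. A \emph{full call} returns the value and all derivatives of $f$ at $x$. An \emph{$(N,h)$-method} makes at most $N$ calls, at most $h$ of them full, and outputs a point of $\R^n$. Its decisions are arbitrary measurable functions of the previous answers and of a random seed.

Let $S$ be the unit sphere in $\R^{d+1}$, with $g(x)=\frac12(\|x\|^2-1)$. For an integer $\nu\ge4$ and a number $L_*\ge1$, let $\mathfrak F(d,\nu,L_*)$ be the class of $f\in C^\infty(\R^{d+1})$ such that
\begin{itemize}
\item the derivatives of $f$ of orders $1,\dots,\nu-1$ are bounded by $L_*$;
\item problem \eqref{eq:main} has exactly two stationary points and is nondegenerate with $\sigma_0\le L_*$;
\item the tEB condition holds with $\mu=1/10$.
\end{itemize}

\begin{theorem}\label{thm:lower}
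For each integer $\nu\ge4$ there are positive constants $L_*$, $c$, $\varepsilon_0$, depending only on $\nu$, with the following property. Let $d\ge1$, $h\ge0$ and $0<\varepsilon\le\varepsilon_0$. Suppose that for every $f\in\mathfrak F(d,\nu,L_*)$ a given $(N,h)$-method outputs a point $x$ with $\rho(x,\Omega)\le\varepsilon$ with probability at least $1/2$. Then
\[
N\ge c\,\Phi\big(d,h,\ln(1/\varepsilon)\big).
\]
\end{theorem}

See section~\ref{pf:lower} for the proof.

On $\mathfrak F(d,\nu,L_*)$ we have $R=1$ and $\Delta f\le2L_*$, and $M$ does not depend on $d$ by Lemma~\ref{lem:smooth}. So the constants in \eqref{eq:total} depend only on $\nu$. Moreover, $\Phi\ge1$ and
\begin{equation}\label{eq:scale}
\Phi(d,h,t\Lambda)\le t\,\Phi(d,h,\Lambda)\qquad(t\ge1).
\end{equation}
Applying Theorem~\ref{thm:upper}(b) with accuracy $\varepsilon/10$ therefore gives the following.

\begin{corollary}
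Let $\varepsilon\le\varepsilon_0$ and $\Lambda=\ln(1/\varepsilon)$. The least $N$ for which some $(N,h)$-method has the property in Theorem~\ref{thm:lower} equals $\Phi(d,h,\Lambda)$ up to factors depending only on $\nu$. This order is attained by the Algorithm.
\end{corollary}

Two cases are worth noting.
\begin{enumerate}
\item If $d\ge\Lambda^{1/(h+1)}$, then $\Lambda^{1/(h+1)}\le\Phi\le(h+1)\Lambda^{1/(h+1)}$. So the dimension-free complexity is of order $\Lambda^{1/2}$ with one Hessian, $\Lambda^{1/3}$ with two, and so on.
\item Since $(j+1)\Lambda^{1/(j+1)}\ge(\ln\Lambda)^2/(2j+2)$, a dimension-free bound $N=O(\ln\Lambda)$ forces $h$ to be of order $\ln\Lambda$. Thus a method with the complexity of the classical NM needs Hessians in a fixed fraction of its calls.
\end{enumerate}
Randomization, Hessian-vector products and bounds on any finite number of further derivatives do not change these orders. We do not claim that the dependence of \eqref{eq:total} on $L/\mu$, $M$ or $\Delta f$ is optimal.

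\section{Appendix: proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{pf:smooth}

Proximal smoothness gives \cite[Theorem 4.18]{Fed}
\begin{equation}\label{eq:reach}
\|(I-P_x)(y-x)\|\le\frac{\|y-x\|^2}{2R},\qquad x,y\in S.
\end{equation}
Let $p=g'(x)^Tw$ be a normal vector, and let $c(t)$ be a $C^2$ curve on $S$ with $c(0)=x$, $c'(0)=v$. Differentiating $g(c(t))=0$ twice gives $\sum_iw_i(g_i''v,v)=-(p,c''(0))$. By \eqref{eq:reach} the modulus of this number is at most $\|p\|\|v\|^2/R$. The form is symmetric, so
\begin{equation}\label{eq:II}
\Big|\sum_iw_i(g_i''(x)v,v')\Big|\le\frac{\|p\|\|v\|\|v'\|}{R},\qquad v,v'\in T_x.
\end{equation}

Write $G=f'+g'^T\lambda$ with $\lambda=-(g'g'^T)^{-1}g'f'$. Since $P_xg'^T=0$, we have $H=P_x(f''+\sum_i\lambda_ig_i'')P_x$. This matrix is symmetric. As $\|g'^T\lambda\|\le L_0$, \eqref{eq:II} gives $\|H\|\le L$. Differentiating the identity $g'G=0$ along $v\in T_x$ gives $(p,Jv)=-\sum_iw_i(g_i''v,G)$. Hence $\|J-H\|=\|(I-P_x)J\|\le\|G\|/R$.

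Choose $r>0$ such that $P_x$, $G$ and $G'$ are bounded and Lipschitz on the closed $r$-neighborhood of $S$. Then \eqref{eq:M1} holds with some constant. For $\|y-x\|\le r$, inequality \eqref{eq:M2} follows from Taylor's formula and \eqref{eq:reach}. For $\|y-x\|>r$ it follows from boundedness.

Now let $y=P_S(x+v)$ and $p=x+v-y$. Then $\|p\|\le\|v\|$, so $\|y-x\|\le2\|v\|$. Also $P_yp=0$, and therefore
\[
J(x)v-J(x)(y-x)=J(x)(P_x-P_y)p=O(\|v\|^2).
\]
Together with \eqref{eq:M2} this gives \eqref{eq:M3}. Take for $M$ the largest of these constants and $L/R$. On the unit sphere we may take $r=1/2$, and $P_x=I-xx^T/\|x\|^2$. So the constants depend only on the Lipschitz constants of $f$, $f'$, $f''$. \qed

\subsection{Proof of Lemma~\ref{lem:D}}\label{pf:D}

Write $G=G(x)$, $H=H(x)$ and $r=\|G\|$. We may assume $r>0$. Put $\xi=M\gamma^2r$, so that $\xi\le\gamma^2\mu^2/100\le1/400$.

Since $1/R\le M/L=2\gamma M$, Lemma~\ref{lem:smooth} gives $\|J(x)-H\|\le2\gamma Mr$. By \eqref{eq:M3},
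\[
\|G(x')-(I-\gamma H)G\|\le3\xi r,
\]
and in particular $\|G(x')\|\le2r$. Hence $\|x'-x\|\le2\gamma r$ and $\|D(x)-x'\|\le4\gamma r$, which proves the second claim.

By \eqref{eq:M1}, $\|J(x')-H\|\le4\gamma Mr$. Applying \eqref{eq:M3} at $x'$ we get $\|G(D(x))-(I+\gamma H)G(x')\|\le12\xi r$. As $\|I+\gamma H\|\le3/2$,
\begin{equation}\label{eq:DD}
\|G(D(x))-(I-\gamma^2H^2)G\|\le17\xi r\le0.17\gamma^2\mu^2r.
\end{equation}

Let $x_*\in\Omega$ be nearest to $x$, and let $\rho=\|x-x_*\|\le r/\mu$. By \eqref{eq:M2}, $\|G-J(x)(x-x_*)\|\le M\rho^2$. Take the inner product with $G\in T_x$ and use the symmetry of $H=P_xJ(x)$:
\[
r^2\le\|HG\|\rho+M\rho^2r\le\|HG\|\,r/\mu+0.01r^2 .
\]
Thus $\|HG\|\ge0.99\mu r$. The spectrum of $I-\gamma^2H^2$ lies in $[0,1]$, so
\[
\|(I-\gamma^2H^2)G\|\le\big(r^2-\gamma^2\|HG\|^2\big)^{1/2}\le(1-0.49\gamma^2\mu^2)\,r.
\]
With \eqref{eq:DD} this gives $\|G(D(x))\|\le(1-\gamma^2\mu^2/4)r=(1-1/K)r$. \qed

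\subsection{Proof of Lemma~\ref{lem:NM}}\label{pf:NM}

For the matrix \eqref{eq:diff}, inequality \eqref{eq:M3} gives $\|A-J(z)\|\le\sqrt d\,Mt=M\gamma\delta$. So $\|A-J(z)\|\le M\delta/\mu$ for both choices of $A$.

Assume both claims for the steps before $u=u_k$. Since $2\tau/\mu\le1/2$, we have $\|G(u)\|\le\delta$ and $\|u-z\|\le6\delta/\mu$. Let $x_*\in\Omega$ be nearest to $u$, and let $\rho=\|u-x_*\|\le\|G(u)\|/\mu$. Then
\[
\|A-J(u)\|\le\frac{7M\delta}\mu\le\frac{7\tau}{16},\qquad M\rho\le\frac\tau{16}.
\]
By \eqref{eq:M2} it follows that $\|G(u)+A(x_*-u)\|\le\tau\rho/2$.

The vector $s=-BG(u)$ minimizes $\|G(u)+As\|^2+\tau^2\|s\|^2$ over $\R^n$. Comparison with $x_*-u$ shows that the minimum is at most $\frac54\tau^2\rho^2$. Hence
\[
\|s\|\le\tfrac98\rho,\qquad\|G(u)+As\|\le\tfrac98\tau\rho.
\]
Since $\rho\le\mu/(100M)\le R/100$, the first case of \eqref{eq:NM} applies, and $\|u^+-u\|\le2\|s\|\le3\rho$. Finally, $J(u)P_us=J(u)s$, so \eqref{eq:M3} gives
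\[
\|G(u^+)\|\le\|G(u)+As\|+\|A-J(u)\|\|s\|+M\|s\|^2\le2\tau\rho\le\frac{2\tau}\mu\|G(u)\|.
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

The sequence $y_k$ does not depend on the frozen steps, and $\|G(y_k)\|\le\|G(x_k)\|$. Proposition~\ref{prop:GPA} and Lemma~\ref{lem:D} give $\|G(y_k)\|\le Ce^{-(k-N_1(C))/K}$ for $k\ge N_1(C)$. When $\|G(y_k)\|\le\delta_i$, no further round is made before $z_i$ is defined. So $z_i$ is defined after at most
\begin{equation}\label{eq:base}
N_1(C)+\big\lceil K\big(\ln(C/\delta_i)\big)_+\big\rceil
\end{equation}
rounds.

(a) We have $\ell_{j+1}=\Lambda$, so $\delta_{j+1}=\varepsilon$. For $i=1$, \eqref{eq:base} equals $N_1(C)+\lceil(q-K)_+\rceil\le N_1(C)+q$. For $1\le i\le j$ we have
\[
\frac{16M\delta_i}\mu\le0.16\,\frac{\mu\delta_i}C\le\tau_i\le\frac\mu4 .
\]
So Lemma~\ref{lem:NM} applies at $z_i$, with factor $\delta_i/(3C)\le e^{-\ell_i}$. The passage from $z_i$ to $z_{i+1}$ then takes at most $\lceil(\ell_{i+1}-\ell_i)/\ell_i\rceil\le\lceil q-1\rceil\le q$ rounds. Summing gives (a).

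(b) Let $i_0$ be the least $i\in\{1,\dots,j+1\}$ with $q^i\ge\beta$, and let $i_0=j+1$ if there is none. If $q\ge\beta$, then $i_0=1$. If $q<\beta$, then $q^{i_0}<q\beta<\beta^2$. In both cases $q^{i_0}\le q+\beta^2$. By \eqref{eq:base} and $C\le L_0$, the point $z_{i_0}$ is defined after at most $N_1(C)+1+K(q+\beta^2)$ rounds.

Let $i_0\le i\le j$ and $\eta=e^{-q^i/2}$. The definition of $\beta$ gives $\eta\le C/L_0$ and $\sqrt\eta\le\mu/(2L)$. Hence
\[
\delta_i=L_0\eta^2\le C\eta,\qquad \frac{16M\delta_i}{\mu}\le\mu\eta\le\tau_i,\qquad\frac{2\tau_i}{\mu}\le\sqrt\eta\le\frac12 .
\]
So Lemma~\ref{lem:NM} applies with factor at most $e^{-q^i/4}$. The passage from $z_i$ to $z_{i+1}$ takes at most $\lceil4(q-1)\rceil\le4q$ rounds. This proves the bound on rounds. The number of evaluations is at most four times the number of rounds plus $1+j+d(j-h)_+$. Since $4K+17j\le4K(j+1)$, we obtain \eqref{eq:total}.

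If $\varepsilon\le C$, then $\rho(x,\Omega)\le\varepsilon/\mu$ by \eqref{eq:tEB}. By Lemma~\ref{lem:D}, along the iterates of $D$ the norm of $G$ tends to zero and the step lengths sum to at most $3K\varepsilon/L$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We hide the solution in a chain of nested balls and add a new random matrix to the Hessian in each ball. A full call reveals only the matrices of the balls already reached. The first matrix that it misses then limits the gain from each later cheap call, until there is another full call or about $d$ cheap calls have been made.

\medskip\noindent\emph{1. A random function on $\R^d$.}
Put $r_\ell=r_0^{\nu^\ell}$. Here $r_0>0$ depends only on $\nu$, and is taken so small that $\sum_\ell r_\ell^{1/2}$ is as small as required below. Let $\varepsilon_0=r_1$, and let $T\ge1$ be the largest integer with $r_T\ge\varepsilon$.

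For $0\le\ell<T$ take independent vectors $w_\ell\sim\mathcal N(0,I/d)$ and matrices $W_\ell=(Z_\ell+Z_\ell^{\top})/\sqrt{2d}$, where $Z_\ell$ is a $d\times d$ matrix of independent standard normal entries. Define $a_0=0$ and
\[
a_{\ell+1}=a_\ell+r_\ell^{\nu-1}w_\ell,\qquad Q_\ell=I+\sum_{i\le\ell}r_i^{\nu-2}W_i,\qquad b_\ell=Q_\ell w_\ell .
\]
Let $U_\ell$ be the closed ball with center $a_\ell$ and radius $r_\ell$. Let $\chi(y)$ be a fixed smooth function of $\|y\|^2$, equal to $1$ for $\|y\|\le1/2$ and to $0$ for $\|y\|\ge1$. Put
\begin{gather*}
\psi_\ell(a_\ell+r_\ell y)=r_\ell^\nu\,\chi(y)\Big(\tfrac12(W_\ell y,y)-(b_\ell,y)\Big),\\
\psi=\sum_{\ell<T}\psi_\ell,\qquad\varphi(u)=\tfrac12\|u\|^2+\psi(u).
\end{gather*}

Let $\mathcal E$ be the event that $\|W_\ell\|\le r_\ell^{-1/2}$ and $\|w_\ell\|\le r_\ell^{-1/2}$ for all $\ell<T$. We have $\mathbb E\|w_\ell\|\le1$, and $\mathbb E\|W_\ell\|\le3$ because $\mathbb E\|Z_\ell\|\le2\sqrt d$ \cite{DS}. By Markov's inequality, $\PP(\mathcal E)\ge1-4\sum r_\ell^{1/2}\ge0.9$.

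On $\mathcal E$ the spectrum of every $Q_\ell$ lies in $[\frac12,2]$, and $U_{\ell+1}$ lies in the open ball with center $a_\ell$ and radius $r_\ell/2$. The derivatives of $\psi_\ell$ of orders $0,\dots,\nu-1$ are bounded by $r_\ell^{1/2}$ times a constant depending only on $\nu$. So those of $\psi$ are bounded by $1/2$, and $\varphi''\succeq\frac12I$. By induction on $\ell$, the gradient of $\frac12\|u\|^2+\psi_0+\dots+\psi_\ell$ on $U_{\ell+1}$ equals
\[
Q_{\ell-1}(u-a_\ell)+r_\ell^{\nu-2}W_\ell(u-a_\ell)-r_\ell^{\nu-1}b_\ell=Q_\ell(u-a_{\ell+1}),
\]
where $Q_{-1}=I$. Thus $a_T$ is the minimizer of $\varphi$, and $\|\varphi'(u)\|\ge\frac12\|u-a_T\|$.

\medskip\noindent\emph{2. Transfer to the sphere.}
Write $x=[u,s]\in\R^d\times\R$. Fix a smooth compactly supported $\theta$ with $\theta'\le-1/4$ on $[-1,1]$ and $\theta'(s)=-|s|$ for $1/2\le|s|\le1$. Fix a smooth $\omega$ with $\omega(s)=\operatorname{sign}s$ for $|s|\ge1/2$. Put
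\[
f(x)=\theta(s)+\omega(s)\psi(u).
\]
We check that $f\in\mathfrak F(d,\nu,L_*)$ on $\mathcal E$, for a suitable $L_*=L_*(\nu)$. The bounds on the derivatives follow from part 1.

Near the part of $S$ with $|s|\le1/2$ the function $\psi(u)$ vanishes. There
\[
\|G(x)\|=|\theta'(s)|\sqrt{1-s^2}\ge\sqrt3/8\ge\rho(x,\Omega)/10 .
\]
On each of the two caps of $S$ where $\pm s>1/2$, we have $f=\mathrm{const}\pm\varphi(u)$. Hence
\[
\|G(x)\|^2=\|\varphi'(u)\|^2-(\varphi'(u),u)^2\ge s^2\|\varphi'(u)\|^2\ge\|u-a_T\|^2/16 .
\]
So $\Omega$ consists of the two points with $u=a_T$. The chart $u\mapsto[u,\pm\sqrt{1-\|u\|^2}]$ of a cap has derivative with singular values in $[1,2]$. Therefore $\rho(x,\Omega)\le2\|u-a_T\|\le8\|G(x)\|$ on the caps, and tEB holds with $\mu=1/10$.

At a stationary point $x$ the chart pulls $H(x)$ back to $\pm\varphi''(a_T)$. So $H(x)$ has an inverse on $T_x$ of norm at most $8$. In the decomposition $T_x\oplus\R x\oplus\R$ the Hessian of the Lagrange function is
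\[
\begin{pmatrix}H(x)&*&0\\ *&*&1\\0&1&0\end{pmatrix},
\]
where the norms of the starred blocks are bounded independently of $d$. Solving the third, first and second block equations in turn bounds its inverse independently of $d$.

\medskip\noindent\emph{3. Levels.}
By averaging we can fix the seed so that, with probability at least $0.45$ over $f$, the event $\mathcal E$ holds and the method succeeds. We may assume that it makes exactly $N$ calls. Let $u_1,\dots,u_N$ be the $u$-components of the call points, and $u_{N+1}$ that of the output.

Let $t_\ell$ be the first $k$ with $u_k\in U_\ell$, or $\infty$ if there is none. On $\mathcal E$, success implies $t_0\le\dots\le t_T\le N+1$. The calls with $t_\ell\le k<t_{\ell+1}$ form \emph{level} $\ell$. Their number is $k_\ell=t_{\ell+1}-t_\ell$.

We use a small ball estimate. Let $\xi\sim\mathcal N(0,I/d)$ on a subspace of dimension $d'\ge d/2$. Its density is at most $(d/2\pi)^{d'/2}$, and the unit ball of the subspace has volume at most $(2\pi e/d')^{d'/2}$. So for any fixed $y$ and $0<\eta\le1/3$,
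\begin{equation}\label{eq:ball}
\PP(\|\xi-y\|\le\eta)\le(ed/d')^{d'/2}\eta^{d'}\le(3\eta)^{d/2}.
\end{equation}

Let $\mathcal A_\ell$ be the event that $\mathcal E$ holds and $t_{\ell+1}=t_\ell<\infty$. On $\mathcal E$, up to and including the choice of $u_{t_\ell}$, the run coincides with the run in which $\psi$ is replaced by $\psi_0+\dots+\psi_{\ell-1}$. That run and the ball $U_\ell$ are independent of $w_\ell$. The inclusion $u_{t_\ell}\in U_{\ell+1}$ means $\|w_\ell-r_\ell^{1-\nu}(u_{t_\ell}-a_\ell)\|\le r_\ell$. By \eqref{eq:ball},
\begin{equation}\label{eq:A}
\PP(\mathcal A_\ell)\le(3r_\ell)^{1/2}.
\end{equation}

For $p\ge0$ and $p+2\le\ell<T$, let $\mathcal B_{p,\ell}$ be the event that $\mathcal E$ holds, $t_{\ell+1}<\infty$, all calls of levels $p,\dots,\ell$ are cheap, and
\[
\ell-p+1\le t_{\ell+1}-t_p\le d/12,\qquad k_\ell<\nu^{\ell-p-2}.
\]
In parts 4 and 5 we prove that
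\begin{equation}\label{eq:B}
\PP(\mathcal B_{p,\ell})\le d\,4^d(3r_p)^{d/2}.
\end{equation}
We may assume $\ell-p+1\le d/12$, since otherwise the event is empty.

\medskip\noindent\emph{4. Reduction to a linear system.}
Condition on $w_0,\dots,w_{\ell-1}$ and on all $W_i$ with $i\le\ell$, $i\ne p$. We may assume that they satisfy the bounds defining $\mathcal E$. The nested balls $U_0,\dots,U_\ell$ are now fixed. Write $W=W_p$, $Q=Q_\ell$, $b=b_\ell$. The matrix $Q-r_p^{\nu-2}W$ is fixed as well.

Consider a procedure that is given $b$ and learns about $W$ only by \emph{probing} vectors $v$, that is, by asking for $Wv$. It first probes $w_p,\dots,w_{\ell-1}$, and so learns $b_p,\dots,b_{\ell-1}$. It then simulates the method, with $\psi$ replaced by $\psi_0+\dots+\psi_\ell$. Until a point of $U_p$ is chosen, no more probes are needed. From then on it treats each chosen point $u_k$, including the output, as follows.
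\begin{itemize}
\item It probes $u_k-a_p$.
\item If the point belongs to a cheap call, it also probes the $u$-component of the vector of that call. These two products suffice to answer the call.
\item If the point belongs to a full call or is the output, it halts.
\end{itemize}
Call a probe \emph{early} if it is made before a point of $U_\ell$ is chosen, and \emph{late} otherwise. The procedure also halts rather than exceed $d/4$ probes in total or $2\nu^{\ell-p-2}$ late probes.

Let $V_0$ be the span of the early probes and $V$ the span of all probes. Then $V$ is a function of $(W,b)$. The space $V_0$ is a function of $W$ alone, because $b$ enters only $\psi_\ell$, which vanishes outside $U_\ell$.

On $\mathcal B_{p,\ell}$ the simulation agrees with the true run up to and including the choice of $u_{t_{\ell+1}}$. Reaching and making the probe $u_{t_{\ell+1}}-a_p$ requires
\[
\ell-p+2(t_{\ell+1}-t_p)+1\le d/4
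\]
probes, of which $2k_\ell+1\le2\nu^{\ell-p-2}$ are late. So this probe is made. Since also $a_\ell-a_p\in V$, we get $u_{t_{\ell+1}}-a_\ell\in V$, and hence $\rho(w_\ell,V)\le r_\ell$. Thus $\mathcal B_{p,\ell}$ implies the event
\[
\mathcal F=\big\{\tfrac12I\preceq Q\preceq2I,\quad\rho(b,QV)\le2r_\ell\big\},
\]
which depends only on $(W,b)$.

Given $W$, the vector $b=Qw_\ell$ has law $\mathcal N(0,Q^2/d)$. If $\frac12I\preceq Q\preceq2I$, its density is at most $2^d/\det Q\le4^d$ times the density of $\mathcal N(0,4I/d)$. So the conditional probability of $\mathcal F$ is at most $4^d\,\PP'(\mathcal F)$. Here, under $\PP'$, the matrix $W$ keeps its law and $b\sim\mathcal N(0,4I/d)$ is independent of it.

\medskip\noindent\emph{5. The gain from one probe.}
We work under $\PP'$. The space $QV_0$ is independent of $b$ and has dimension at most $d/4$. By \eqref{eq:ball}, except with probability $(3r_p)^{d/2}$,
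\begin{equation}\label{eq:start}
\rho(b,QV_0)>r_p .
\end{equation}

Suppose a probe enlarges the current span $V'$ to $V'+\R v$, where $v\perp V'$ and $\|v\|=1$. Given $b$ and the previous products, the projection of $Wv$ onto $(V'+\R v)^\perp$ has law $\mathcal N(0,I/d)$ on that subspace. This is the standard conditioning property of adaptively probed Gaussian matrices, used for lower bounds in \cite{SER}. It follows by induction on the probes. Indeed, $v$ is determined by the past, and the law of the compression of $W$ to $V'^\perp$ is orthogonally invariant. In an orthonormal basis of $V'^\perp$ starting with $v$, the probe reveals the first row, and the remaining block is independent of it and has a law of the same form.

The subspace $(V'+\R v+QV'+\R b)^\perp$ is determined by the past. Its dimension is at least $d-2(\dim V'+1)\ge d/2$. The projection of $Qv$ onto it is a known vector plus $r_p^{\nu-2}$ times an $\mathcal N(0,I/d)$ vector. By \eqref{eq:ball}, except with conditional probability $(3r_p)^{d/2}$,
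\begin{equation}\label{eq:probe}
\rho(Qv,\,QV'+\R b)>r_p^{\nu-1}.
\end{equation}

For any subspace $X$ and any vector $y$,
\[
\rho(b,X+\R y)\,\rho(y,X)=\rho(y,X+\R b)\,\rho(b,X),
\]
since both sides equal the area of the parallelogram spanned by the projections of $b$ and $y$ onto $X^\perp$. Take $X=QV'$ and $y=Qv$. If $\|Q\|\le2$ and \eqref{eq:probe} holds, we obtain
\[
\rho\big(b,Q(V'+\R v)\big)\ge\tfrac12r_p^{\nu-1}\rho(b,QV')\ge r_p^{\nu}\rho(b,QV').
\]
There are at most $2\nu^{\ell-p-2}$ late probes. So if $\|Q\|\le2$, \eqref{eq:start} holds, and \eqref{eq:probe} holds at every enlargement, then
\[
\rho(b,QV)\ge r_p^{\,1+2\nu^{\ell-p-1}}\ge r_p^{\,\nu^{\ell-p}-1}=r_\ell/r_p>2r_\ell .
\]
Hence $\PP'(\mathcal F)\le(1+d/4)(3r_p)^{d/2}\le d\,(3r_p)^{d/2}$. This proves \eqref{eq:B}.

\medskip\noindent\emph{6. Counting the calls.}
For each $p$, at most $d$ of the events $\mathcal B_{p,\ell}$ are nonempty. Since $d^2\le4^d$, by \eqref{eq:B} their probabilities sum to at most $(768r_p)^{d/2}\le(768r_p)^{1/2}$. With \eqref{eq:A}, the union of all the events $\mathcal A_\ell$ and $\mathcal B_{p,\ell}$ has probability less than $0.45$. So there is a successful run in $\mathcal E$ for which none of them occurs. Fix such a run. In it $k_\ell\ge1$ for every $\ell<T$.

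Divide the levels $0,\dots,T-1$, from left to right, into blocks of consecutive levels. Close a block as soon as it contains a full call, or more than $d/12$ calls, or the level $T-1$. Let $j+1$ be the number of blocks. At most $h$ of the first $j$ blocks contain a full call, so
\[
N\ge(j-h)_+\,d/12 .
\]

A block of $\alpha$ levels contains at least $\nu^{\alpha-4}$ calls. For $\alpha\le3$ this follows from $k_\ell\ge1$. For $\alpha\ge4$, let $p$ be the first level of the block and $\ell=p+\alpha-2$ its last level but one. The block was not closed at $\ell$, and $\mathcal B_{p,\ell}$ does not occur. Hence $k_\ell\ge\nu^{\ell-p-2}=\nu^{\alpha-4}$.

The lengths of the blocks sum to $T$, so convexity of $\alpha\mapsto\nu^\alpha$ gives
\[
N\ge\nu^{-4}(j+1)\,\nu^{T/(j+1)}.
\]
The two bounds on $N$ yield $\Phi(d,h,\nu^T)\le(\nu^4+12)N$. By the choice of $T$, we have $\ln(1/\varepsilon)<\nu^{T+1}\ln(1/r_0)$. Now \eqref{eq:scale} proves the theorem with $c^{-1}=\nu(\nu^4+12)\ln(1/r_0)$. \qed

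\begin{thebibliography}{99}

\bibitem{BT} M. V. Balashov, A. A. Tremba, Error bound conditions and convergence of optimization methods on smooth and proximally smooth manifolds. (2019) arXiv:1912.04660.

\bibitem{NY} A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

\bibitem{GR} F. Goyens, C. W. Royer, Riemannian trust-region methods for strict saddle functions with complexity guarantees. (2024) arXiv:2402.07614.

\bibitem{YZS} M.-C. Yue, Z. Zhou, A. M.-C. So, On the quadratic convergence of the cubic regularization method under a local error bound condition. SIAM J. Optim., 29 (2019), 904--932.

\bibitem{RB} Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. (2023) arXiv:2303.00096.

\bibitem{ASS} Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization. (2017) arXiv:1705.07260.

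\bibitem{KS} G. Kornowski, O. Shamir, High-order oracle complexity of smooth and strongly convex optimization. (2020) arXiv:2010.06642.

\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin, Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. (2026) arXiv:2610.22208.

\bibitem{ZCLZ} X. Zhang, L. Chen, C. Liu, J. Zhang, Near-optimal convex optimization with lazy second-order oracles. (2026) arXiv:2610.03222.

\bibitem{Sham} V. E. Shamanskii, A modification of Newton's method. Ukrainian Math. J., 19 (1967), 118--122.

\bibitem{Brent} R. P. Brent, Some efficient algorithms for solving systems of nonlinear equations. SIAM J. Numer. Anal., 10 (1973), 327--344.

\bibitem{DG} N. Doikov, G. N. Grapiglia, First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. (2023) arXiv:2309.02412.

\bibitem{DCJ} N. Doikov, E. M. Chayti, M. Jaggi, Second-order optimization with lazy Hessians. (2022) arXiv:2212.00781.

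\bibitem{Fan} J. Fan, A Shamanskii-like Levenberg--Marquardt method for nonlinear equations. Comput. Optim. Appl., 56 (2013), 63--80.

\bibitem{YF} N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg--Marquardt method. Computing, Suppl. 15 (2001), 239--249.

\bibitem{LWS} H. Liu, W. Wu, A. M.-C. So, Quadratic optimization with orthogonality constraints: explicit Lojasiewicz exponent and linear convergence of line-search methods. (2015) arXiv:1510.01025.

\bibitem{BPT} M. Balashov, B. Polyak, A. Tremba, Gradient projection and conditional gradient methods for constrained nonconvex minimization. (2019) arXiv:1906.11580.

\bibitem{Fed} H. Federer, Curvature measures. Trans. Amer. Math. Soc., 93 (1959), 418--491.

\bibitem{DS} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. 1. North-Holland, 2001, 317--366.

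\bibitem{SER} M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. Proc. 50th ACM STOC, 2018.

\end{thebibliography}
\end{document}
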